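\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Optimal controls under moment and pathwise constraints]{Norm and time optimal controls of stochastic heat equations under moment and pathwise constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
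This paper studies time and norm optimal null controls of the heat equation with a linear multiplicative noise whose coefficient is bounded, adapted and independent of the space variable. We first take constraints in $L^r_{\F}(0,T;L^p(\Omega;L^q))$ with $1<r\le\infty$, $1<p<\infty$ and $2\le q<\infty$. A time optimal control exists exactly when the bound exceeds a threshold, and it is then unique, norm optimal and bang-bang. This settles the case $r=\infty$, $p=q=2$ left open by Liu, Yang and Zhong. We then impose an almost sure bound in $L^q$, $2\le q\le\infty$, and minimize the expected hitting time of zero. For every positive bound, this problem is solvable in the weak formulation and equivalent to a norm optimal problem. Along almost every path, each optimal control saturates the bound at almost every time before the hitting time. For $q=\infty$ it does so at almost every point of the control region.
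\end{abstract}

\maketitle

\section{Introduction}

Two questions recur in the theory of time optimal control: whether optimal controls lie on the boundary of the constraint set, and whether they also have minimal norm. In infinite dimensions these questions go back to Fattorini \cite{Fat}. In \cite{MS,W08}, the bang-bang property was derived from null controllability by bounded controls acting on measurable sets of times. In \cite{WZ}, the authors proved the equivalence of minimal time and minimal norm controls for the heat equation. Constraints that are pointwise in space were treated in \cite{KW,AEWZ}.

For stochastic heat equations with a space-independent noise coefficient, null controllability by one control in the drift was proved in \cite{Lu} and extended to measurable control regions in \cite{YZ}. It persists for space-dependent analytic coefficients on the torus \cite{LW,LiuWu}, and it can fail for smooth ones \cite{HL}. Much less is known about time optimality. The closest work is that of Liu, Yang and Zhong \cite{LYZ}, which treats the equivalence for controls measured in $L^2_\F(0,T;L^2(D))$. Its bang-bang property says that the total $L^2$ norm equals the bound and that $\E\|u(t)\|^2\ne0$ for almost every $t$. The case of $L^\infty_\F(0,T;L^2(\Omega;L^2(D)))$ is left open in \cite[Remark 2.5]{LYZ}. More recently, Y.~Wang \cite{YW} proved an equivalence theorem for exactly controllable finite-dimensional equations, again with $L^2$ controls. Both papers name the same obstacle: a time shift destroys adaptedness. For other finite-dimensional stochastic time optimal problems, see \cite{PB,SY}.

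We prove two results for the equation of \cite{LYZ}, with a control region that is only assumed measurable. Theorem \ref{thA} solves the open problem and covers a scale of moment constraints. Theorem \ref{thB} concerns bounds that hold almost surely. In general such controls cannot reach zero by any deterministic time, so we minimize the expected hitting time. We obtain existence in the weak formulation, equivalence with a norm optimal problem, and the bang-bang property along almost every path. To our knowledge, no pathwise bang-bang property was known for time optimal null controls of a stochastic parabolic equation.

For Theorem \ref{thA}, we condition the last piece of a control on the past before shifting it, which keeps it adapted. The rest of that proof follows the deterministic scheme of \cite{MS,W08,WZ}. This scheme does not give Theorem \ref{thB}, because the set where a control is unsaturated is random and its future is unknown to the controller. Instead, each unsaturated instant in a very short window is used on its own to cancel a small fraction of the low frequencies of the state. This step is inspired by the frequency splitting of \cite{LR} and the impulse controls of \cite{PWX}. Working on a time scale $h$, it creates a margin of order $e^{-C/h}$ in the constraint at all later times. A deterministic estimate (Lemma \ref{speed}) turns this margin into a saving of time that is a power of the margin. The noise defeats the construction with probability at most $e^{-c\log^2(1/h)/h}$, which is negligible in comparison.

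We now fix some notation. Let $D\subset\R^d$ be a bounded connected open set with smooth boundary, let $G\subset D$ be measurable with $|G|>0$, and put $\R^+=(0,\infty)$. The space $H=L^2(D)$ has norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$. Fix $q\in[2,\infty]$. We write $\|\cdot\|_q$ for the norm of $L^q(G)$ and extend its elements by zero. With $c_0=\max\{1,|D|^{1/2}\}$ we have $\|f\|\le c_0\|f\|_q$ and $\|f\|_q\le c_0\|f\|_\infty$. The space $L^\infty(0,T;L^\infty(G))$ means $L^\infty((0,T)\times G)$.

The Dirichlet heat semigroup $S(t)$ consists of injective contractions. We denote by $\lambda_1$ the first eigenvalue of $-\Delta$, by $e_1$ a normalized first eigenfunction, and by $\Pi_\lambda$ the spectral projection onto the eigenvalues at most $\lambda$. Finally, $W$ is a real Brownian motion with augmented natural filtration $\F=\{\cF_t\}$. The positive constants $C$ and $c$ may change from line to line.

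Section 2 formulates the problems and states the theorems. Section 3 collects auxiliary estimates. Section 4 studies the optimal value functions, and Section 5 proves the theorems.

\section{Problem formulation and main results}

Fix $y_0\in H\setminus\{0\}$ and consider
\begin{equation}\label{sys}
\begin{cases}
dy=\Delta y\,dt+\chi_Gu\,dt+ay\,dW(t)&\text{in }D\times\R^+,\\
y=0&\text{on }\partial D\times\R^+,\\
y(0)=y_0&\text{in }D.
\end{cases}
\end{equation}
Here $a\in L^\infty_\F(\R^+;\R)$ is regarded as a progressively measurable functional of $W$, and we fix $\alpha\ge1$ with $|a|\le\alpha$. Controls are progressively measurable $H$-valued processes vanishing outside $G$. Put
\[
\cE(t)=\exp\Big(\int_0^ta\,dW-\frac12\int_0^ta^2\,ds\Big),\qquad \cE(s,t)=\cE(t)/\cE(s).
\]
We use the classical substitution $v=y/\cE$, $w=u/\cE$. By It\^o's formula, it turns \eqref{sys} into the heat equation along each path:
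\begin{equation}\label{path}
v(t)=S(t)y_0+\int_0^tS(t-s)w(s)\,ds .
\end{equation}
This formula defines $y=y(\cdot;u)$ whenever $u$ has locally integrable paths.

We begin with moment constraints. Let $1<r\le\infty$, $1<p<\infty$ and $q<\infty$, and set
\[
X_T=L^r_\F(0,T;L^p(\Omega;L^q(G))),\qquad 0<T\le\infty .
\]
For $N,T\in\R^+$ the time and norm optimal control problems are
\begin{align*}
{\bf(TP)}^N:\quad&T^*(N)=\inf\{t>0:\ y(t;u)=0\text{ a.s. for some }\|u\|_{X_\infty}\le N\},\\
{\bf(NP)}^T:\quad&N^*(T)=\inf\{\|u\|_{X_T}:\ y(T;u)=0\text{ a.s.}\}.
\end{align*}
An optimal control is one that attains the infimum. It is taken to be zero after the terminal time.

Next we describe pathwise constraints, for which $q=\infty$ is allowed. A \emph{weak control} consists of a filtered probability space $(\Omega,\{\cG_t\},\bP)$ satisfying the usual conditions, a $\{\cG_t\}$-Brownian motion $W$, and a $\{\cG_t\}$-progressively measurable control $u$. It is \emph{strong} if $\cG_t=\cF_t$. Put
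\[
\|u\|_{\cV}=\operatorname*{ess\,sup}_{(t,\omega)}\|u(t,\omega)\|_q,\qquad \tau(u)=\inf\{t:\ y(t;u)=0\},
\]
and let $\cV_N$ be the class of weak controls with $\|u\|_\cV\le N$. Members of $\cV_N$ are switched off after $\tau(u)$, which does not change $\tau(u)$. The mean-time problems are
\begin{align*}
{\bf(MTP)}^N:\quad&\cT(N)=\inf\{\E\tau(u):\ u\in\cV_N\},\\
{\bf(MNP)}^T:\quad&\cN(T)=\inf\{\|u\|_\cV:\ u\text{ is a weak control},\ \E\tau(u)\le T\}.
\end{align*}

\begin{definition}
A time optimal problem and a norm optimal problem are \emph{equivalent} if both have optimal controls and their optimal controls are the same.
\end{definition}

Our two main results are the following.

\begin{theorem}\label{thA}
Let $1<r\le\infty$, $1<p<\infty$ and $2\le q<\infty$.
\begin{itemize}
\item[(a)] $N^*$ is a decreasing homeomorphism from $\R^+$ onto $(N_\infty,\infty)$ for some $N_\infty\ge0$.
\item[(b)] If $N\le N_\infty$, then $T^*(N)=\infty$. If $N>N_\infty$, then ${\bf(TP)}^N$ has a unique optimal control $u^*$.
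\item[(c)] ${\bf(TP)}^N$ and ${\bf(NP)}^T$ are equivalent if and only if $N=N^*(T)$.
\item[(d)] Let $N>N_\infty$. If $r=\infty$, then
\[
\|u^*(t)\|_{L^p(\Omega;L^q(G))}=N\quad\text{for a.e. }t\in(0,T^*(N)).
\]
If $r<\infty$, then $\|u^*\|_{X_\infty}=N$ and $\|u^*(t)\|_{L^p(\Omega;L^q(G))}\neq0$ for a.e. $t\in(0,T^*(N))$.
\end{itemize}
\end{theorem}

\begin{remark}
The choice $r=\infty$, $p=q=2$ answers the question in \cite[Remark 2.5]{LYZ}. The proofs in \cite{LYZ} concern $r=p=q=2$, although the constraint set is written there with a bound at almost every time. Existence is asserted there for every $N>0$. The restriction in (b) is nevertheless necessary, since $N_\infty$ can be positive; see Remark \ref{threshold}.
\end{remark}

\begin{theorem}\label{thB}
Let $2\le q\le\infty$ and $N,T\in\R^+$.
\begin{itemize}
\item[(a)] $\cT$ is a decreasing homeomorphism of $\R^+$, and $\cN$ is its inverse. Both functions are unchanged if only strong controls are admitted.
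\item[(b)] ${\bf(MTP)}^N$ and ${\bf(MNP)}^T$ have optimal weak controls. They are equivalent if and only if $T=\cT(N)$.
\item[(c)] Let $u^*$ be any optimal control of ${\bf(MTP)}^N$. Then, almost surely,
\[
\|u^*(t)\|_q=N\quad\text{for a.e. }t\in(0,\tau(u^*)).
\]
If $q=\infty$, then, almost surely,
\[
|u^*(t,x)|=N\quad\text{for a.e. }(t,x)\in(0,\tau(u^*))\times G .
\]
\end{itemize}
\end{theorem}

\begin{remark}
A random terminal time cannot be avoided here. For $u\in\cV_N$ and $L>0$, formula \eqref{path} gives
\begin{equation}\label{necessary}
\|S(L)y_0\|\le c_0N\int_0^L\cE(t)^{-1}dt\quad\text{on }\{\tau(u)\le L\}.
\end{equation}
If $a$ is a nonzero constant, the integral is arbitrarily small with positive probability. Then no control in $\cV_N$ has a bounded hitting time.

In Theorem \ref{thB} we claim neither uniqueness nor attainment by a strong control. By (a), a control that is optimal among strong controls is also optimal among weak ones, so (c) applies to it.
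\end{remark}

\section{Auxiliary conclusions}

We start with the deterministic heat equation. Call a ball $O=B_R(x_0)$ \emph{interior} if $R\le1$ and $B_{4R}(x_0)\subset D$. Countably many interior balls cover $D$. The next lemma is contained in \cite[Theorems 1, 3, 5 and Remark 2]{AEWZ}.

\begin{lemma}\label{obs}
{\rm(i)} For each interior ball $O$ and each $\eps>0$ there is $C$ such that
\[
\|\phi\|\le Ce^{C\sqrt\lambda}\|\phi\|_{L^1(G')}
\]
for all $\lambda>0$, all $\phi\in\Pi_\lambda H$ and all measurable $G'\subset O$ with $|G'|\ge\eps$.

{\rm(ii)} For each $T>0$ and each $E\subset(0,T)$ of positive measure there is $C_E$ such that
\[
\|S(T)\phi\|\le C_E\int_E\|S(t)\phi\|_{L^1(G)}\,dt\qquad(\phi\in H).
\]
If $E=(0,T)$ and $T\le1$, one can take $C_E=e^{C/T}$ with $C=C(D,G)$.
\end{lemma}

We say that $w$ \emph{steers $\xi\in H$ to zero in time $T$} if $S(T)\xi+\int_0^TS(T-s)w(s)\,ds=0$. Let $|\xi|_T$ be the least norm of such a $w$ in $L^\infty(0,T;L^q(G))$. Write $\|\phi\|_*=\|\phi\|_{L^{q'}(G)}$, where $q'$ is conjugate to $q$. By Lemma \ref{obs}(ii) and the Hahn--Banach theorem, the least norm exists and
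\begin{equation}\label{dual}
|\xi|_T=\sup\Big\{|\langle\xi,S(T)\phi\rangle|:\ \int_0^T\|S(t)\phi\|_*\,dt\le1\Big\}.
\end{equation}
Thus $|\cdot|_T$ is a continuous norm on $H$, and there is $C_0>0$ with
\begin{equation}\label{cost}
\frac{\|S(T)\xi\|}{c_0T}\le|\xi|_T\le e^{C_0/T}\|\xi\|\qquad(0<T\le1).
\end{equation}

Among the controls attaining $|\xi|_T$, let $w_{T,\xi}$ be the one of least $L^2$ norm, extended by zero after $T$. It is a Borel function of $\xi$. Indeed, it is the $L^2$ limit, as $n\to\infty$, of the minimizers of
\[
\|w\|_{L^2}^2+n\Big\|S(T)\xi+\int_0^TS(T-s)w(s)\,ds\Big\|^2
\]
over $\|w\|_{L^\infty(0,T;L^q(G))}\le|\xi|_T$, and these minimizers depend continuously on $\xi$.

The following lemma shows that a short control time can be reduced by a power of itself at almost no cost.

\begin{lemma}\label{speed}
There is $\delta_0>0$ such that, if $0<\delta\le\delta_0$ and $\|\xi\|\le e^{1/\delta}|\xi|_\delta$, then
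\[
|\xi|_{\delta-\delta^9}\le(1+\delta)|\xi|_\delta .
\]
\end{lemma}

\begin{proof}
Let $Q$ be a polynomial of degree at most $n$, $n\ge1$, with values in a normed space, and let $J$ be a compact interval. Markov's inequality, applied after composing with linear functionals, gives $\max_J\|Q'\|\le2n^2|J|^{-1}\max_J\|Q\|$. Hence $\|Q\|$ is at least half its maximum on a subinterval of length $|J|/(4n^2)$, and
\begin{equation}\label{M1}
\max_J\|Q\|\le8n^2|J|^{-1}\int_J\|Q\|\,dt.
\end{equation}
If $J'$ is $J$ prolonged by a length $b$ on one side, Markov's inequality on $J'$ gives
\begin{equation}\label{M2}
\big(1-2n^2b/|J|\big)\max_{J'}\|Q\|\le\max_J\|Q\|.
\end{equation}

Put $T=\delta-\delta^9$ and $M=|\xi|_\delta$. Let $\Phi(t)=S(t)\phi$ satisfy $\int_0^T\|\Phi\|_*\,dt\le1$. Lemma \ref{obs}(ii) gives $\|\Phi(\delta/4)\|\le e^{C/\delta}$. By the spectral theorem, $\Phi$ extends holomorphically to $\operatorname{Re}t>\delta/4$ with the same bound. Let $P$ be its Taylor polynomial at $\delta$ of degree $n=\lceil C'/\delta\rceil$. For a large fixed $C'$, Cauchy's estimates yield
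\begin{equation}\label{taylor}
\|\Phi(t)-P(t)\|\le e^{C/\delta}3^{-n}\le e^{-2/\delta}\qquad(|t-\delta|\le\delta/4).
\end{equation}

Apply \eqref{M1} to $P$, restricted to $G$ and measured by $\|\cdot\|_*$, on $J=[3\delta/4,T]$. Then apply \eqref{M2} with $b=\delta^5+\delta^9$. Together with \eqref{taylor}, this gives $\|\Phi\|_*\le C\delta^{-3}$ on $[T,\delta+\delta^5]$. Therefore
\[
\int_0^{\delta+\delta^5}\|\Phi\|_*\,dt\le1+C\delta^2 .
\]
Using \eqref{dual} at time $\delta$ with $S(s)\phi$ in place of $\phi$, we get
\[
|\langle\xi,\Phi(\delta+s)\rangle|\le(1+C\delta^2)M\qquad(0\le s\le\delta^5).
\]
By \eqref{taylor} and the hypothesis, the scalar polynomial $\langle\xi,P\rangle$ differs from $\langle\xi,\Phi\rangle$ by at most $e^{-1/\delta}M$ on $[T,\delta+\delta^5]$. Apply \eqref{M2} to it with $J=[\delta,\delta+\delta^5]$ and $b=\delta^9$. Since $2n^2b/|J|\le C\delta^2$, we obtain $|\langle\xi,\Phi(T)\rangle|\le(1+C\delta^2)M$. The lemma follows from \eqref{dual}.
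\end{proof}

We turn to the stochastic estimates, which hold for any filtration $\{\cG_t\}$ as in Section 2. Since $|a|\le\alpha$,
\begin{equation}\label{mom}
\E[\cE(s,t)\,|\,\cG_s]=1,\qquad \E[\cE(s,t)^p\,|\,\cG_s]\le e^{p^2\alpha^2(t-s)}\qquad(s\le t).
\end{equation}
For a finite stopping time $\sigma$ and $x\ge\alpha^2h$, the exponential martingale inequality gives
\begin{equation}\label{tail}
\bP\Big(\sup_{0\le s\le h}|\log\cE(\sigma,\sigma+s)|\ge x\,\Big|\,\cG_\sigma\Big)\le2e^{-x^2/(8\alpha^2h)}.
\end{equation}
It follows from \eqref{path} that, whenever $\|u\|_\cV\le N$,
\begin{equation}\label{state}
\E\sup_{t\le L}\|y(t)\|^2\le C_{L,N},\qquad \sup_{t\ge0}\E\|y(t)\|\le\|y_0\|+c_0N/\lambda_1,
\end{equation}
where $C_{L,N}$ does not depend on $u$. Also by \eqref{path}, the adapted control
\begin{equation}\label{run}
u(\sigma+s)=\cE(\sigma,\sigma+s)\,w_{h,y(\sigma)}(s),\qquad 0<s<h,
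\end{equation}
achieves $y(\sigma+h)=0$. To respect a pathwise bound we may have to abandon it. The next lemma estimates the time needed to start again.

\begin{lemma}\label{restart}
For every $\eps>0$ there is $C_\eps$ with the following property. Let $N>0$ and let $\sigma$ be a finite stopping time. Any control given up to $\sigma$ can be continued, with $\|u(t)\|_q\le N$ for $t>\sigma$, so that $y(\sigma+\zeta)=0$ and
\[
\E[\zeta\,|\,\cG_\sigma]\le\eps+C_\eps\big(\|y(\sigma)\|/N\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By linearity we may take $N=1$. For $0<h\le\alpha^{-2}$ put $b_h=e^{-1-C_0/h}$ and $\pi_h=2e^{-1/(8\alpha^2h)}$. An \emph{$h$-round} starting at $\sigma$ has two stages. First use $u=0$ until the first time $\rho\ge\sigma$ with $\|y(\rho)\|\le b_h$. Then use \eqref{run} from $\rho$, stopping early if $\cE(\rho,\cdot)$ reaches $e$. By \eqref{cost}, $\|u(t)\|_q\le1$ throughout.

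In the first stage $\|y(\sigma+t)\|\le e^{-\lambda_1t}\cE(\sigma,\sigma+t)\|y(\sigma)\|$. Hence
\[
\bP(\rho-\sigma>t\,|\,\cG_\sigma)\le\min\big\{1,\ e^{-\lambda_1t}\|y(\sigma)\|/b_h\big\}.
\]
So the conditional mean duration of the round is at most $h+2\lambda_1^{-1}(\|y(\sigma)\|/b_h)^{1/2}$. By \eqref{tail}, the round ends at zero except on an event of conditional probability at most $\pi_h$. By \eqref{path}, it always ends with $\|y\|\le e(b_h+c_0h/e)\le1+c_0$.

Fix $h_0$ with $\pi_{h_0}\le1/2$. Perform one $h$-round, and then $h_0$-rounds until the state is zero. The conditional mean of the total duration is at most
\[
h+2\lambda_1^{-1}(\|y(\sigma)\|/b_h)^{1/2}+C\pi_h\sum_{j\ge0}2^{-j},
\]
with $C$ independent of $h$. It remains to choose $h$ small.
\end{proof}

Suppose a control is bounded by $N$ up to a stopping time $\sigma$, and $\sigma\le L$ on an event $F\in\cG_\sigma$. To \emph{restart on $F$ at $\sigma$} means to use on $F$ the continuation of Lemma \ref{restart} with $\eps=1$ and bound $N/2$. By \eqref{state} and the Cauchy--Schwarz inequality, its duration satisfies
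\begin{equation}\label{loss}
\E[1_F(1+\zeta)]\le C\,\bP(F)^{1/2}.
\end{equation}
Here $C$ depends on $L$ and $N$, but not on the control, on $\sigma$ or on $F$.

\section{The properties of the optimal value functions}

\subsection{The minimal norm function under moment constraints}

In this subsection $r,p,q$ are as in Theorem \ref{thA}, and $Y=L^p(\Omega;L^q(G))$.

\begin{proposition}\label{NP}
For every $T>0$, problem ${\bf(NP)}^T$ has a unique optimal control $u$, and
\begin{equation}\label{lower}
\|S(T)y_0\|\le c_0T^{1-1/r}N^*(T).
\end{equation}
For a.e. $t\in(0,T)$ we have $\|u(t)\|_Y=N^*(T)$ if $r=\infty$, and $\|u(t)\|_Y\ne0$ if $r<\infty$.
\end{proposition}

\begin{proof}
Let $E\subset(0,T)$ have positive measure. By Lemma \ref{obs}(ii) for the set $T-E$ and duality, some bounded deterministic $w$ vanishing outside $E\times G$ steers $y_0$ to zero in time $T$. Then $u_E=\cE w$ belongs to $X_T$ and $y(T;u_E)=0$. In particular $N^*(T)<\infty$.

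Closed balls of $X_T$ are closed, convex and bounded in the reflexive space $L^{\min\{r,2\}}(0,T;Y)$, so they are weakly compact there. By \eqref{path} and \eqref{mom}, the map $u\mapsto y(T;u)\in L^p(\Omega;H)$ is affine and continuous for the norm of that space. Hence an optimal control $u$ exists. Taking expectations in $y(T;u)=0$ gives $S(T)y_0+\int_0^TS(T-s)\E u(s)\,ds=0$. This proves \eqref{lower}, and so $N^*(T)>0$.

For $0<\theta<1$, the control $u_\theta=(1-\theta)u+\theta u_E$ also reaches zero at $T$. Suppose $r=\infty$ and $\|u(t)\|_Y\le N^*(T)-\eps$ on $E$ for some $\eps>0$. Then $\|u_\theta\|_{X_T}<N^*(T)$ for small $\theta$. Suppose instead that $r<\infty$ and $u=0$ on $E$. Then
\[
\|u_\theta\|_{X_T}^r=(1-\theta)^rN^*(T)^r+\theta^r\|u_E\|^r_{X_T}<N^*(T)^r
\]
for small $\theta$. Both cases contradict optimality, which proves the last assertion.

The midpoint of two optimal controls is optimal. Uniqueness therefore follows from the strict convexity of $X_T$ if $r<\infty$, and from that of $Y$, used at almost every $t$, if $r=\infty$.
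\end{proof}

\begin{proposition}\label{Ncont}
The function $N^*$ is strictly decreasing and continuous, and $N^*(T)\to\infty$ as $T\downarrow0$.
\end{proposition}

\begin{proof}
The limit follows from \eqref{lower}. If $T_1<T_2$, the zero extension of the optimal control for $T_1$ reaches zero at $T_2$. By Proposition \ref{NP} it is not optimal for $T_2$, so $N^*(T_2)<N^*(T_1)$.

Let $T_n\downarrow T$. The optimal controls for $T_n$, extended by zero to $(0,T+1)$, have a weak limit point $u$ with $\|u\|_{X_{T+1}}\le\lim_nN^*(T_n)$. We have $y(t;u)=0$ for each $t\in(T,T+1)$, and hence $y(T;u)=0$ by continuity of paths. This proves right continuity.

For left continuity, let $u$ be optimal for $T$, fix $0<\delta<\min\{T,1\}$, and put $t_0=T-\delta$. For $t\ge t_0$ define
\[
\bar u(t)=\E[u(t)\,|\,\cF_{t_0}],\qquad \bar y(t)=\E[y(t)\,|\,\cF_{t_0}].
\]
By \eqref{path} and \eqref{mom},
\[
\bar y(t)=S(t-t_0)y(t_0)+\int_{t_0}^tS(t-s)\bar u(s)\,ds,\qquad \bar y(T)=0.
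\]
Let $0<\eta<\delta/2$. Almost surely, $\bar u(t_0+\eta+\cdot)$ steers $\bar y(t_0+\eta)$ to zero in time $\delta-\eta$. Moreover $\xi_\eta=y(t_0)-\bar y(t_0+\eta)$ tends to zero in $L^p(\Omega;H)$ as $\eta\downarrow0$. Set $u_\eta=u$ on $(0,t_0)$ and
\[
u_\eta(t)=\cE(t_0,t)\big[\bar u(t+\eta)+w_{\delta/2,\xi_\eta}(t-t_0)\big],\qquad t_0<t<T-\eta .
\]
The bracket is $\cF_{t_0}$-measurable, so $u_\eta$ is adapted. By linearity $y(T-\eta;u_\eta)=0$. Conditional expectation is a contraction of $Y$, so \eqref{mom} and \eqref{cost} give
\[
N^*(T-\eta)\le e^{p\alpha^2\delta}\Big(N^*(T)+e^{2C_0/\delta}\|\xi_\eta\|_{L^p(\Omega;H)}\Big).
\]
Let $\eta\downarrow0$ and then $\delta\downarrow0$. Together with monotonicity, this proves left continuity.
\end{proof}

\begin{remark}\label{threshold}
Let $a$ be constant with $(p-1)a^2>2\lambda_1$, and let $\langle y_0,e_1\rangle\ne0$. Then $N_\infty=\inf_TN^*(T)>0$. Indeed, $y(T;u)=0$ implies
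\[
\langle y_0,e_1\rangle=-\int_0^Te^{\lambda_1t}\langle w(t),e_1\rangle\,dt .
\]
Take expectations under the probability with density process $\cE(t)^pe^{-p(p-1)a^2t/2}$. H\"older's inequality gives
\[
|\langle y_0,e_1\rangle|\le c_0\int_0^Te^{(\lambda_1-(p-1)a^2/2)t}\|u(t)\|_Y\,dt\le C\|u\|_{X_T},
\]
with $C$ independent of $T$.
\end{remark}

\subsection{The minimal mean time function under pathwise constraints}

We again allow $2\le q\le\infty$. The next lemma converts a margin in the constraint into a saving of expected time.

\begin{lemma}\label{gain}
Given $N,L>0$, there are $\kappa_0,c>0$ such that the following holds for $0<\kappa\le\kappa_0$. Let $u\in\cV_N$ with $\E\tau(u)<\infty$, let $t_1\ge0$, and let $B\in\cG_{t_1}$. Suppose that on $B$
\[
|y(t_1)|_{\kappa^3}\ge N,\qquad \|u(t)\|_q\le(1-\kappa)N\quad\text{for a.e. }t>t_1 .
\]
Then some $\hat u\in\cV_N$ on the same filtered space satisfies
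\[
\E\tau(\hat u)\le\E\tau(u)-\kappa^{27}\,\bP\big(B\cap\{\tau(u)\le L\}\big)+e^{-c/\kappa}.
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau(u)$ and $\delta=\kappa^3$, and let
\[
\rho=\inf\{t\ge t_1:\ |y(t)|_\delta\le(1-\kappa/2)N\}.
\]
By continuity, on $B$ we have $t_1<\rho<\tau$ and $|y(\rho)|_\delta=(1-\kappa/2)N$. The event
\[
B'=B\cap\{\rho\le L,\ \|y(\rho)\|\le e^{1/\delta}N/2\}
\]
belongs to $\cG_\rho$, and \eqref{state} gives $\bP(B')\ge\bP(B\cap\{\tau\le L\})-Ce^{-2/\delta}$. On $B'$, Lemma \ref{speed} yields
\[
|y(\rho)|_{\delta-\delta^9}\le(1+\delta)(1-\kappa/2)N\le(1-\kappa/4)N .
\]

Let $\nu$ be the first time after $\rho$ at which $|\log\cE(\rho,\cdot)|=\kappa/4$, and put $F=B'\cap\{\nu\le\rho+\delta\}$. By \eqref{tail}, $\bP(F)\le2e^{-1/(128\alpha^2\kappa)}$.

Set $\hat u=u$ before $\rho$ and outside $B'$. On $B'$, use \eqref{run} from $\rho$ with $h=\delta-\delta^9$, but restart on $F$ at $\nu$. Since $e^{\kappa/4}(1-\kappa/4)\le1$, we have $\hat u\in\cV_N$.

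On $B'\setminus F$ we have $\tau(\hat u)\le\rho+\delta-\delta^9$. On the same event $\tau>\rho+\delta$. Otherwise $s\mapsto u(\rho+s)/\cE(\rho,\rho+s)$ would steer $y(\rho)$ to zero in time $\delta$, and we would get
\[
|y(\rho)|_\delta\le e^{\kappa/4}(1-\kappa)N<(1-\kappa/2)N .
\]
On $F$ we have $\tau(\hat u)\le\nu+\zeta\le\tau+1+\zeta$. By \eqref{loss},
\[
\E\tau(\hat u)\le\E\tau-\delta^9\big(\bP(B')-\bP(F)\big)+C\,\bP(F)^{1/2}.
\]
The bounds for $\bP(B')$ and $\bP(F)$ complete the proof.
\end{proof}

\begin{proposition}\label{Tcont}
The function $\cT$ is a decreasing homeomorphism of $\R^+$.
\end{proposition}

\begin{proof}
Lemma \ref{restart} with $\sigma=0$ shows that $\cT$ is finite and tends to zero as $N\to\infty$. By \eqref{necessary}, $\sup_{u\in\cV_N}\bP(\tau(u)\le L)\to0$ as $N\downarrow0$, for every $L$. Hence $\cT(N)\to\infty$ as $N\downarrow0$.

Let $N'<N$ and $L=2\cT(N')+2$. Fix $\kappa\le\kappa_0$ so small that
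\[
N'\le(1-\kappa)N,\qquad |y_0|_{\kappa^3}\ge N,\qquad e^{-c/\kappa}\le\kappa^{27}/4 .
\]
This is possible by \eqref{cost}. If $u\in\cV_{N'}$ and $\E\tau(u)\le\cT(N')+1$, then $\bP(\tau(u)\le L)\ge1/2$. Lemma \ref{gain} with $t_1=0$ and $B=\Omega$ gives $\cT(N)\le\E\tau(u)-\kappa^{27}/4$. Thus $\cT$ is strictly decreasing, and in particular positive.

Finally, let $u\in\cV_N$ have an integrable hitting time $\tau$. The control $(N'/N)u$ produces at time $\tau$ the state $(1-N'/N)\cE(\tau)S(\tau)y_0$. Continue it by Lemma \ref{restart} with bound $N'$. Since $\E\,\cE(\tau)\le1$, we get
\[
0<\cT(N')-\cT(N)\le\eps+C_\eps\|y_0\|^{1/2}\big(1/N'-1/N\big)^{1/2}
\]
for every $\eps>0$. This proves continuity.
\end{proof}

\section{Proof of main results}

We first solve the mean-time problem, then deduce the two equivalences, and finally prove the pathwise bang-bang property.

\subsection{Existence for the mean-time problem}

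The next proof uses the compactness method of \cite{EKNJ} and a standard removal of randomization; compare \cite{BL}.

\begin{proposition}\label{exist}
The infimum $\cT(N)$ is attained by a weak control. It equals the infimum over strong controls.
\end{proposition}

\begin{proof}
\underline{Step 1.} \emph{Attainment.} Let $\mathcal K$ be the set of deterministic controls with $\|u(t)\|_q\le N$ a.e. It is compact and metrizable in the weak topology of $L^2(\R^+,e^{-t}dt;H)$. For a minimizing sequence $u_n$, the laws of $(W,\log\cE,u_n,\tau(u_n))$ are tight on $C([0,\infty))^2\times\mathcal K\times[0,\infty)$. Let $(W,\log\cE,u,\theta)$ have the limit law of a subsequence. Then $\E\theta\le\cT(N)$.

The law of $(W,\cE)$ does not depend on $n$, so $\cE$ is still the same functional of $W$. The independence of $W(t+\cdot)-W(t)$ from $\big(W(s),\int_0^su\big)_{s\le t}$ passes to the limit. Hence $W$ is a Brownian motion for the usual augmentation of the filtration generated by $W$ and $\int_0^\cdot u$. Taking left derivatives of the integral gives a progressively measurable version of $u$.

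For each $\phi\in H$, the quantity
\[
\langle v(\theta),\phi\rangle=\langle S(\theta)y_0,\phi\rangle+\int_0^\theta\cE(s)^{-1}\langle u(s),S(\theta-s)\phi\rangle\,ds
\]
is a continuous function of $(\log\cE,u,\theta)$. It vanishes along the sequence, so $v(\theta)=0$ almost surely. Thus $\tau(u)\le\theta$, and $u$ is optimal.

\underline{Step 2.} \emph{Strong controls.} Let $u$ be optimal, $\tau=\tau(u)$ and $\eps>0$. For a control $u'$ bounded by $N$ and a bounded stopping time $\sigma$, put
\[
J(u',\sigma)=\E\Big[\sigma+\eps+C_\eps\big(\|y(\sigma;u')\|/N\big)^{1/2}\Big].
\]
By Lemma \ref{restart}, it suffices to find an $\F$-adapted pair with $J\le\E\tau+3\eps$.

By \eqref{state} and the Cauchy--Schwarz inequality, $J(u,\tau\wedge L)\le\E\tau+2\eps$ for a large integer $L$. On the grid $s_j=j/n$, let $\sigma_n$ be $\tau\wedge L$ rounded upward. Let $u_n$ vanish on $(0,s_1]$ and equal on $(s_j,s_{j+1}]$ the average of $u$ over $(s_{j-1},s_j)$. Then $u_n\to u$ in $L^1(0,L;H)$ almost surely. By \eqref{path} and \eqref{state}, $J(u_n,\sigma_n)\le\E\tau+3\eps$ for some $n$.

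On $[0,L]$ this pair is determined by the finitely many $\cG_{s_j}$-measurable variables $Z_j=(u_n(s_{j+1}),1_{\{\sigma_n\le s_j\}})$. The increments of $W$ after $s_j$ are independent of $\cG_{s_j}$. So the conditional law of $Z_j$ given $(W,Z_0,\dots,Z_{j-1})$ depends on $W$ only through $W|_{[0,s_j]}$. Sampling these laws successively, we reproduce the joint law of $W$ and $(Z_j)$ in the form
\[
Z_j=\Psi_j\big(W|_{[0,s_j]},U_0,\dots,U_j\big),
\]
where the $\Psi_j$ are Borel and the $U_j$ are independent uniform variables, independent of $W$. By Fubini's theorem, some fixed value of $(U_j)$ gives the required $\F$-adapted pair.
\end{proof}

\subsection{Equivalence of the time and norm optimal problems}

\begin{proof}[Proof of Theorem \ref{thA}]
Part (a) is Proposition \ref{Ncont}. By Proposition \ref{NP}, zero can be reached at time $t$ with norm at most $N$ if and only if $N^*(t)\le N$. If $N\le N_\infty$, there is no such $t$.

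If $N>N_\infty$, then $T^*(N)$ is the unique $T$ with $N^*(T)=N$. The time optimal controls are then the controls of norm at most $N^*(T)$ that reach zero at $T$. These are exactly the optimal controls of ${\bf(NP)}^T$. Proposition \ref{NP} now gives (b), (d) and the sufficiency in (c). Conversely, a common optimal control of ${\bf(TP)}^N$ and ${\bf(NP)}^T$ has norm $N$ by (d), and it also has norm $N^*(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}(a) and (b)]
Given $T$, Proposition \ref{Tcont} provides a unique $N$ with $\cT(N)=T$. It also shows that $\E\tau(u)\le T$ forces $\|u\|_\cV\ge N$. By Proposition \ref{exist}, some $u\in\cV_N$ has $\E\tau(u)=T$. Hence $\cN(T)=N$. In both problems, the optimal controls are exactly those with $\|u\|_\cV=N$ and $\E\tau(u)=T$. This description also shows that ${\bf(MTP)}^{N'}$ and ${\bf(MNP)}^T$ have no common optimal control if $N'\ne N$.

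For each $N'>N$, Proposition \ref{exist} gives a strong control in $\cV_{N'}$ with mean hitting time at most $T$. So $\cN$, like $\cT$, is unchanged by the restriction to strong controls.
\end{proof}

\subsection{The pathwise bang-bang property}

\begin{proof}[Proof of Theorem \ref{thB}(c)]
Let $u\in\cV_N$ be optimal, and write $\tau=\tau(u)$, $v=y/\cE$ and $w=u/\cE$. We may assume $\|u(t,\omega)\|_q\le N$ everywhere. Suppose that the conclusion fails. We shall construct a control with smaller mean hitting time.

\underline{Step 1.} \emph{Locating the unsaturated set.} There are an interior ball $O$, a number $\eps>0$, a progressive set $A\subset\{(t,\omega):t<\tau\}$ of positive $dt\otimes d\bP$ measure, and sets $G_t=G_t(\omega)\subset G\cap O$, such that on $A$
\begin{equation}\label{slack}
|G_t|\ge\eps,\qquad \|u(t)+f\|_q\le N\quad\text{whenever }|f|\le\eps\chi_{G_t}.
\end{equation}
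For $q<\infty$, take $G_t=G\cap O$ and $A=\{t<\tau,\ \|u(t)\|_q\le N-c_0\eps\}$. For $q=\infty$, choose a version of $u$ that is measurable for the product of the progressive and Borel $\sigma$-fields, and take
\[
G_t=\{x\in G\cap O:\ |u(t,x)|\le N-\eps\},\qquad A=\{t<\tau,\ |G_t|\ge\eps\}.
\]
In both cases a suitable $O$ and a small $\eps$ give the stated properties, and $\chi_{G_t}$ is progressively measurable.

Choose $L$ such that $g(t)=\bP((t,\omega)\in A,\ \tau\le L)$ is not a.e. zero. Let $t_0$ be a Lebesgue point of $g$ with $g(t_0)=4\beta>0$. As $K\to\infty$, the events
\[
\Omega_0=\big\{\|S(1)v(t_0)\|\ge1/K,\ \|v(t_0)\|\le K,\ |\log\cE(t_0)|\le K\big\}\in\cG_{t_0}
\]
increase to $\{\tau>t_0\}$. Fix $K\ge1$ with $\bP(\{\tau>t_0\}\setminus\Omega_0)\le\beta$.

Put $m_\ell=\int_{t_0}^{t_0+\ell}1_A\,dt$. For all small $\ell$ we have $\E[m_\ell1_{\{\tau\le L\}}]\ge3\beta\ell$. Since $m_\ell\le\ell$, and $m_\ell=0$ on $\{\tau\le t_0\}$, it follows that
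\begin{equation}\label{beta}
\bP\big(\Omega_0\cap\{\tau\le L,\ m_\ell\ge\beta\ell\}\big)\ge\beta .
\end{equation}

\underline{Step 2.} \emph{The exceptional event.} From now on $h>0$ is small, and constants do not depend on $h$. Let
\[
\nu=\inf\big\{t\ge t_0:\ |\log\cE(t)|\ge\tfrac12\log(1/h)\big\},\qquad F=\Omega_0\cap\{\nu\le t_0+3h\}.
\]
By \eqref{tail} with $x=\frac12\log(1/h)-K$,
\begin{equation}\label{PF}
\bP(F)\le e^{-c\log^2(1/h)/h}.
\end{equation}

Consider any control bounded by $N$ that agrees with $u$ before $t_0$, and let $\tilde v$ be its transformed state. On $\Omega_0$, for $t_0\le t\le\nu\wedge(t_0+3h)$, we have $h^{1/2}\le\cE(t)\le h^{-1/2}$. Hence $\|\tilde v(t)-S(t-t_0)v(t_0)\|\le3c_0Nh^{1/2}$. Since $\|S(\frac12+t-t_0)v(t_0)\|\ge\|S(1)v(t_0)\|$, we obtain for these $t$
\begin{equation}\label{away}
\|\tilde v(t)\|\le2K,\qquad \|S(\tfrac12)\tilde v(t)\|\ge1/(2K).
\end{equation}
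This applies to $u$ itself, so $\tau>t_0+3h$ on $\Omega_0\setminus F$.

\underline{Step 3.} \emph{Creating a margin at all later times.} Let $\lambda\ge1$. On $A$, let $\Gamma_t$ be the operator $\phi\mapsto\Pi_\lambda(\chi_{G_t}\phi)$ on the finite-dimensional space $\Pi_\lambda H$. Lemma \ref{obs}(i) gives
\[
\langle\Gamma_t\phi,\phi\rangle=\|\phi\|^2_{L^2(G_t)}\ge e^{-C\sqrt\lambda}\|\phi\|^2 .
\]
The heat kernel bound for $S(1/\lambda)$ gives $\|\phi\|_{L^\infty(D)}\le C\lambda^{d/4}\|\phi\|$ on $\Pi_\lambda H$. Define the progressively measurable process
\[
f(t)=-\chi_{G_t}\Gamma_t^{-1}\Pi_\lambda v(t)\ \text{ on }A,\qquad f(t)=0\ \text{ outside }A .
\]
On $A$ it satisfies, with $C_1>0$ independent of $\lambda$,
\begin{equation}\label{f}
\Pi_\lambda(v(t)+f(t))=0,\qquad \|f(t)\|_\infty\le e^{C_1\sqrt\lambda}\|v(t)\| .
\end{equation}
Fix $b\ge1$ with $b^2-C_1b\ge C_0+2$, and set
\[
\lambda=b^2/h^2,\qquad \mu=e^{-(C_1b+1)/h},\qquad \ell=e^{-(C_0+2)/h},\qquad t_1=t_0+\ell .
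\]
For small $h$ we have $t_1+2h<t_0+3h$.

We define a control $\tilde u=\cE\tilde w$, with state $\tilde y=\cE\tilde v$. It equals $u$ before $t_0$ and outside $\Omega_0$. On $\Omega_0$ it follows the two rules below, except that we restart on $F$ at $\nu$.

On $(t_0,t_1]$ put $\tilde w=w+\mu f$. Before $\nu$, \eqref{away} and \eqref{f} give
\[
\|\cE(t)\mu f(t)\|_\infty\le2Kh^{-1/2}e^{-1/h}\le\eps,
\]
so $\|\tilde u(t)\|_q\le N$ by \eqref{slack}. On $\Omega_0\cap\{\nu>t_1\}$, put $k=\mu m_\ell\in[0,1)$. Then $\tilde v(t_1)=(1-k)v(t_1)+\xi$, where
\begin{align*}
\xi&=\mu\int_{t_0}^{t_1}1_A\big[S(t_1-t)f(t)+v(t_1)\big]\,dt\\
&=\mu\int_{t_0}^{t_1}1_A\Big[S(t_1-t)\big(f(t)+v(t)\big)+\int_t^{t_1}S(t_1-s)w(s)\,ds\Big]dt .
\end{align*}
Both $k$ and $\xi$ are $\cG_{t_1}$-measurable. By \eqref{f} and the choice of the parameters,
\[
\|S(h)\xi\|\le Ck\big(e^{-\lambda h+C_1\sqrt\lambda}+\ell h^{-1/2}\big)\le Ckh^{-1/2}e^{-(C_0+2)/h}.
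\]
Waiting for a time $h$ and then using \eqref{cost}, we find
\begin{equation}\label{xi}
|\xi|_{2h}\le|S(h)\xi|_h\le ke^{-1/h}.
\end{equation}

For $t>t_1$ put $\tilde w(t)=(1-k)w(t)+w_{2h,\xi}(t-t_1)$. The second term acts only while $\cE\le h^{-1/2}$. By \eqref{xi},
\begin{equation}\label{margin}
\|\tilde u(t)\|_q\le(1-k)N+kh^{-1/2}e^{-1/h}\le(1-k/2)N .
\end{equation}
The last bound also holds after a restart, where $\|\tilde u(t)\|_q\le N/2$. Thus $\tilde u\in\cV_N$.

On $\Omega_0\setminus F$ we have $\tilde v(t)=(1-k)v(t)$ for $t\ge t_1+2h$, and $\tau>t_1+2h$. So $\tau(\tilde u)\le\tau$ outside $F$. On $F$ we have $\tau(\tilde u)\le\nu+\zeta\le\tau+1+\zeta$. By \eqref{loss},
\begin{equation}\label{tilde}
\E\tau(\tilde u)\le\E\tau+C\,\bP(F)^{1/2}.
\end{equation}

\underline{Step 4.} \emph{Using the margin.} Put
\[
\kappa=\tfrac12\beta\mu\ell=\tfrac12\beta e^{-C_2/h},\qquad B=\Omega_0\cap\{\nu>t_1,\ m_\ell\ge\beta\ell\}\in\cG_{t_1},
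\]
where $C_2=C_0+C_1b+3$. On $B$ we have $k\ge2\kappa$, so \eqref{margin} gives $\|\tilde u(t)\|_q\le(1-\kappa)N$ for a.e. $t>t_1$. Also on $B$, \eqref{cost} and \eqref{away} give
\[
|\tilde y(t_1)|_{\kappa^3}\ge\frac{\cE(t_1)\|S(\frac12)\tilde v(t_1)\|}{c_0\kappa^3}\ge\frac{h^{1/2}}{2Kc_0\kappa^3}\ge N .
\]
Since $\tau(\tilde u)\le\tau$ outside $F$, \eqref{beta} and \eqref{PF} imply
\[
\bP\big(B\cap\{\tau(\tilde u)\le L\}\big)\ge\beta-\bP(F)\ge\beta/2 .
\]
Apply Lemma \ref{gain} to $\tilde u$. With \eqref{tilde} and \eqref{PF}, it yields $\hat u\in\cV_N$ such that
\[
\E\tau(\hat u)-\E\tau\le-\tfrac12\beta\kappa^{27}+e^{-c/\kappa}+Ce^{-c\log^2(1/h)/h}.
\]
The number $\kappa^{27}$ is a fixed multiple of $e^{-27C_2/h}$, so the last two terms are $o(\kappa^{27})$ as $h\downarrow0$. Hence $\E\tau(\hat u)<\E\tau$ for small $h$. This contradicts the optimality of $u$ and completes the proof.
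\end{proof}

\end{document}
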